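# The Memory Required for Combining Structures of Decomposable Graphical Models in Sequence

Claude

*Autonomous unpublished manuscript*

**Summary**

Marginal structures of a graphical model can be merged one after another only if enough is remembered about those already seen. Suppose that the model is decomposable, that it has $n$ variables, and that its minimal connectors have at most $k$ nodes. We determine the worst-case memory needed by a deterministic combining procedure, with no limit on the number of marginals or on computing time. If each marginal is read once and $2\le k=o(n)$, then $(1+o(1))\binom{n}{k+1}\log_2(n/k)$ bits are necessary for finding even one combined structure. The same amount suffices for finding all decomposable maximal combined structures. The order of the requirement is $n^2\log n$ for $k=1$ and $2^n/\sqrt n$ for unrestricted $k$. A second reading lowers it to order $n^2\log n$ for every $k$, and no fixed number of further readings improves this order, even for trees. All the bounds are unconditional.

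**Keywords:** Conditional independence; Maximal combined structure; Memory lower bound; Minimal connector; Sequential structure combination

## 1 Introduction

When the variables of a graphical model are observed in overlapping groups, each group has an independence graph of its own. A graph on all the variables that has these graphs as its marginals is called a combined structure. Kim (n.d.) studied such graphs for decomposable models and proposed to search among the maximal combined structures (MCSs). For three or more marginals he proposed *sequential structure combination* (SSC): form the MCSs of the first two, combine each of these with the third, and continue. His Theorems 7.1–7.3 assert that, in whatever order the marginals are taken, this process reaches an MCS containing the true graph.

A small example shows that the assertion needs repair. We write a graph by listing its cliques. The star $[12][23][24]$ has the marginals
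$$[12][23],\qquad [12][24],\qquad [23][24].$$
The first two forbid the edges 13 and 14, and their only MCS is $[12][234]$. This graph already involves every variable and contradicts the third marginal. By symmetry, SSC returns nothing in any of the six orders.

The intermediate graph has forgotten that its edge 34 was optional. One could try to repair SSC by marking edges, by keeping several graphs, or by using some other summary. In this article we ask how large the summary must be. The answer, in bits, is given in Table 1, where $k$ bounds the size of the minimal connectors of the true graph. Logarithms are to base 2 throughout.

Table 1: Memory that is necessary and sufficient for deterministic combination

| Connector size | One pass | Any fixed number $p\ge2$ of passes |
|---|---|---|
| $2\le k=o(n)$ | $(1+o(1))\binom n{k+1}\log(n/k)$ | $\Theta(n^2\log n)$ |
| $1\le k\le n/2$ | $\Theta\big(\binom n{k+1}\log(n/k)\big)$ | $\Theta(n^2\log n)$ |
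| unrestricted | $\Theta(2^n/\sqrt n)$ | $\Theta(n^2\log n)$ |

A graph with boundedly many kinds of edge holds $O(n^2)$ bits. So, for large $n$, no repair of SSC can get by with a bounded number of such graphs, even when the true model is a tree. For $k=o(n)$ we also show that the one-pass bound survives, up to a constant factor, when the procedure is randomized with error probability $1/3$ and the marginals arrive in random order.

Kim (2006) developed the relation between the separators of a graph and those of its marginals, and Kim and Lee (2008) presented a combining algorithm based on it. Keret, Taeb and Shojaie (2026) treat general undirected graphs by integer programming, with all the marginals available together. Memory lower bounds are known for testing decomposability from a stream of *edges* (Fafianie and Kratsch, 2014; Lokshtanov et al., 2023), a problem for which $\binom n2$ bits always suffice. In phylogenetics, Shutters, Vakati and Fernández-Baca (2012) showed that quadratically many small subtrees may be needed to witness an incompatibility. We know of no earlier bounds on the memory needed for combining marginal structures. The general techniques that we borrow are credited where they are used.

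There are 8 sections. Section 2 fixes the terminology, and section 3 identifies the information that determines the decomposable MCSs. Section 4 constructs the examples behind the one-pass lower bound. Sections 5 and 6 give procedures with two passes and one pass, respectively. Section 7 proves the lower bound for several passes, and section 8 contains concluding remarks. Three proofs are deferred to the Appendix.

## 2 Notation and terminology

Let $V$ be a set of $n$ nodes. Graphs are simple and undirected, and need not be connected. We write $\mathcal G\subseteq^e\mathcal H$ if the two graphs have the same nodes and every edge of $\mathcal G$ is an edge of $\mathcal H$. We abbreviate $X\cup\{u\}$ to $X+u$. A clique is a maximal complete set, and a graph is decomposable if it has no chordless cycle of length at least 4.

For $A\subseteq V$, the *node-subgraph*, or *marginal*, $\mathcal G_A$ has node set $A$. Two of its nodes are adjacent when $\mathcal G$ joins them by a path with no interior node in $A$. Cutting a path at its visits to $A$ shows that, for $X+u+v\subseteq A$,
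$$X\text{ separates }u\text{ from }v\text{ in }\mathcal G_A\iff X\text{ separates }u\text{ from }v\text{ in }\mathcal G.\tag{1}$$

We say that the *triple* $\langle u,X,v\rangle$ *holds* in $\mathcal G$ if $u,v\notin X$, the set $X$ separates $u$ from $v$, and no proper subset of $X$ does. Equivalently, $u$ and $v$ lie in different components of $\mathcal G-X$, and both components have boundary $X$. The sets $X$ that occur in such triples form the collection $\sigma(\mathcal G)$. For decomposable graphs we follow Kim in calling them *minimal connectors*. We use three standard facts.

**(F1)** A graph is decomposable if and only if every member of $\sigma(\mathcal G)$ is complete (Dirac, 1961).

**(F2)** The cliques of a decomposable graph can be ordered as $C_1,\dots,C_q$, with $q\le n$, so that each $s_j=C_j\cap(C_1\cup\dots\cup C_{j-1})$, $j\geq 2$, lies in an earlier clique. Then $\sigma(\mathcal G)=\{s_2,\dots,s_q\}$, and each $s_j$ separates two nodes that are both adjacent to all of $s_j$ (see Blair and Peyton, 1993).

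**(F3)** If $\mathcal A\subseteq^e\mathcal B$ are distinct decomposable graphs, then some edge of $\mathcal B$ that is not in $\mathcal A$ can be deleted from $\mathcal B$ without destroying decomposability (Rose, Tarjan and Lueker, 1976).

By (1), every triple that holds in $\mathcal G_A$ holds in $\mathcal G$. Hence $\sigma(\mathcal G_A)\subseteq\sigma(\mathcal G)$, and (F1) shows that marginals of decomposable graphs are decomposable.

**Definition 2.1** *Let $\mathcal G_1,\dots,\mathcal G_m$ be graphs on sets $V_1,\dots,V_m$ with union $V$. A graph $\mathcal H$ on $V$ is a* combined structure *if $\mathcal H_{V_i}=\mathcal G_i$ for all $i$. It is an* MCS *if it is maximal under $\subseteq^e$ with this property. The sequence is* $k$-admissible *if it has a decomposable combined structure $\mathcal G$ whose minimal connectors have at most $k$ nodes.*

The first two notions are Kim's. A graph lying between two combined structures is itself one, so maximality may be tested one edge at a time, as in his definition. If $\mathcal H$ contains the true graph and retains the separations of each $\mathcal G_i$, then $\mathcal G_i\subseteq^e\mathcal H_{V_i}\subseteq^e\mathcal G_i$. Thus any graph that meets Kim's aim is a combined structure. We denote the collection of decomposable MCSs by $\mathcal D$.

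**Definition 2.2** *A* $p$-pass procedure with $s$ bits of memory *has at most $2^s$ states, one of them initial. It reads $\mathcal G_1,\dots,\mathcal G_m$ in order, $p$ times. Each new state is a function of the old state, the marginal being read and the number of the pass. The output is a function of the last state. A* randomized *procedure is a probability distribution over such procedures.*

The functions are arbitrary and may depend on $n$ and $k$. Repetitions in the sequence are allowed. Let $\mu_p(n,k)$ be the least $s$ for which some deterministic procedure returns a combined structure for every $k$-admissible sequence. Let $\mu_p^*(n,k)$ be the least $s$ when the required output is all of $\mathcal D$. The next section shows that $\mathcal D\ne\emptyset$, so $\mu_p\le\mu_p^*$. We prove our lower bounds for $\mu_p$ and our upper bounds for $\mu_p^*$.

## 3 The information that determines maximal combined structures

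Fix a $k$-admissible sequence with true graph $\mathcal G$. Let $\mathcal L$ be the list of all triples that hold in at least one $\mathcal G_i$, and put $\mathcal S=\bigcup_i\sigma(\mathcal G_i)$. Since $\mathcal S\subseteq\sigma(\mathcal G)$, it has at most $n-1$ members, each of size at most $k$.

The marginals also say that certain separations fail. For $X\subseteq V$, let $\Gamma_X$ be the graph on $V\setminus X$ in which $u$ and $v$ are adjacent when $X+u+v$ is a complete set of some $\mathcal G_i$. Let $\pi_X$ be the partition of $V\setminus X$ into the components of $\Gamma_X$. Denote by $\mathcal K$ the collection of decomposable graphs $\mathcal H$ on $V$ that satisfy the following two conditions.

**(P)** Every triple of $\mathcal L$ holds in $\mathcal H$.

**(N)** For each $X\in\mathcal S$, every block of $\pi_X$ lies in one component of $\mathcal H-X$.

**Theorem 3.1** *For a $k$-admissible sequence, $\mathcal D$ is the collection of maximal members of $\mathcal K$. Some member of $\mathcal D$ contains $\mathcal G$, and every $\mathcal H\in\mathcal D$ has $\sigma(\mathcal H)=\mathcal S$.*

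**Proof:** See the Appendix.

The identity $\sigma(\mathcal H)=\mathcal S$ and the existence of an MCS containing $\mathcal G$ go back to Kim (n.d., 2006). We prove them again together with the description of $\mathcal D$, which is the part we need.

## 4 A lower bound when each marginal is read once

Condition (N) involves only the few sets in $\mathcal S$. The difficulty is that a set may turn out to be a connector long after the evidence about its partition has gone by. We construct sequences in which almost any $k$-set may do so.

Let $k\ge1$, $t\ge2$ and $b=n-2t\ge k+1$. Split $V$ into a set $B$ of $b$ nodes and $t$ pairs $P_j=\{u_j,h_j\}$. Let $f$ be any function from the $(k+1)$-subsets of $B$ to $\{1,\dots,t\}$, and let $X$ be any $k$-subset of $B$. The sequence $\Sigma(f,X)$ has two parts.

1. For each $(k+1)$-set $Y\subseteq B$, in a fixed order, it contains the complete graph on $Y+u_{f(Y)}$.
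2. For each $v\in P_j$ and $w\in P_l$ with $j<l$, it contains the graph with cliques $X+v$ and $X+w$.

Every marginal has $k+2$ nodes. The first part does not depend on $X$, and the second does not depend on $f$. Put
$$D_j=P_j\cup\{y\in B\setminus X: f(X+y)=j\}.$$
Let $\mathcal G(f,X)$ be the graph in which $X$ is complete, each $h_j$ is adjacent to all other nodes of $X\cup D_j$, and there are no further edges. This graph is connected and decomposable. Its cliques have at most $k+1$ nodes, and its minimal connectors are $X$ and the sets $\{h_j\}$. For $k=1$ it is a tree.

**Lemma 4.1**

*(i) $\mathcal G(f,X)$ is a combined structure of $\Sigma(f,X)$, so the sequence is $k$-admissible.*

*(ii) In any combined structure $\mathcal H$, and for any $y\in B\setminus X$, the value $f(X+y)$ is the only $j$ for which $y$ and $u_j$ lie in one component of $\mathcal H-X$.*

*(iii) The sequence has exactly one MCS, whose cliques are $X\cup D_1,\dots,X\cup D_t$.*

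**Proof:** (i) The marginal on $W=Y+u_{f(Y)}$ is complete if some connected set disjoint from $W$ contains a neighbor of every node of $W$. If $X\subseteq Y$, take the set $\{h_{f(Y)}\}$. Otherwise take $\{x,h_1,\dots,h_t\}$ with $x\in X\setminus Y$.

For the second part, $X$ is complete and separates $P_j$ from $P_l$. The node $h_j$ is adjacent to all of $X$. If $u_j$ belongs to the marginal, it is joined to all of $X$ through the omitted node $h_j$.

(ii) By (1), the second part forces $X$ to separate the pairs $P_j$ from one another in $\mathcal H$. The first part prevents $X$ from separating $y$ from $u_{f(X+y)}$.

(iii) The argument for (ii) shows that each component of $\mathcal H-X$ lies in a single $D_j$. So every combined structure is an edge-subgraph of the stated graph. That graph contains $\mathcal G(f,X)$ and retains the separations of the second part, so it is a combined structure. □

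The next theorem allows the procedure to err, and to return a list in which only one graph need be correct.

**Theorem 4.1** *With $k,t,b$ as above, put $N=\binom b{k+1}$ and $d=b-k$. Suppose that a randomized one-pass procedure with $s$ bits of memory returns a list of at most $L$ graphs.*

*(i) If, for every $k$-admissible sequence, the list includes a combined structure with probability at least $1-\varepsilon$, then*
$$s\ge N\left\{(1-\varepsilon)\log t-\frac{1+\log L}{d}\right\}.\tag{2}$$

*(ii) If this probability is guaranteed only when the sequence is first permuted uniformly at random, then (2) holds with $\frac12-\varepsilon$ in place of $1-\varepsilon$.*

**Proof:** (i) Choose $f$ and $X$ uniformly and independently. By averaging, we may fix a deterministic procedure whose error probability on $\Sigma(f,X)$ is at most $\varepsilon$. Let $\varepsilon_X$ be its error probability given $X$. Let $M$ be its state after the first part, which is a function of $f$ alone. Writing Ent for Shannon entropy, we have
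$$\operatorname{Ent}(f\mid M)\ge N\log t-s.$$

Fix $X$, and let $f_X$ be the vector of the $d$ values $f(X+y)$. The state $M$ determines the output on $\Sigma(f,X)$. By Lemma 4.1 (ii), it therefore determines at most $L$ vectors, one of which equals $f_X$ with probability at least $1-\varepsilon_X$. Conditioning on whether this happens, as in Fano's inequality, gives
$$\operatorname{Ent}(f_X\mid M)\le1+\log L+\varepsilon_X\,d\log t.$$

Shearer's inequality (Chung et al., 1986) states that, if each coordinate of a random vector belongs to $r$ of some given subvectors, then the entropies of the subvectors sum to at least $r$ times the entropy of the vector. Each coordinate of $f$ belongs to $k+1$ of the vectors $f_X$. Applying the inequality given each value of $M$, we obtain
$$(k+1)(N\log t-s)\le\sum_X\operatorname{Ent}(f_X\mid M)\le\binom bk(1+\log L+\varepsilon d\log t).$$
Since $\binom bk d=(k+1)N$, this is (2).

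(ii) Replace the second part by one *special* marginal, that of $\mathcal G(f,X)$ on $X\cup P_1\cup\dots\cup P_t$. It does not depend on $f$, because all the omitted nodes are leaves. Parts (i) and (ii) of Lemma 4.1 remain true.

Fix a deterministic procedure with error at most $\varepsilon$ on average over $f$, $X$ and the order $\omega$ of the $N+1$ marginals. Given $\omega$, let $\varepsilon_\omega$ be the error probability, and let $J_\omega$ be the collection of sets $Y$ that come after the special marginal. Now let $M$ consist of the state just before the special marginal, together with the values of $f$ on $J_\omega$.

Again $M$ is a function of $f$, and $M$ and $X$ determine the output. Its entropy is at most $s+|J_\omega|\log t$. So (2) holds with this quantity in place of $s$ and with $\varepsilon_\omega$ in place of $\varepsilon$. Average over $\omega$, noting that $|J_\omega|$ has mean $N/2$. □

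**Corollary 4.1** *Let $1\le k=o(n)$ and $\log L=o(n\log(n/k))$. Under the condition of Theorem 4.1 (i),*
$$s\ge(1-\varepsilon-o(1))\binom n{k+1}\log(n/k).$$
*Under the condition of Theorem 4.1 (ii), the same holds with $\frac12-\varepsilon$ in place of $1-\varepsilon$.*

**Proof:** A union bound over the $2t$ nodes outside $B$ gives
$$N\ge\left(1-\frac{2t(k+1)}n\right)\binom n{k+1}.\tag{3}$$
Take $t=\lfloor(n/k)/\log(n/k)\rfloor$. Then $N\sim\binom n{k+1}$, $\log t\sim\log(n/k)$ and $d\sim n$. □

## 5 Combining node-subgraphs in two passes

The list $\mathcal L$ can have order $n^3$ members. We shorten it by representing triples as vectors and keeping a basis. Discarding linearly dependent constraints is a known device (see Jansen and Pieterse, 2019). The work lies in finding a representation that is valid for all decomposable graphs at once.

Take a vector space over the two-element field $\mathbb F_2$ with three kinds of basis vector: $\alpha_{uv}$ for unordered pairs of nodes, $\beta_X$ for subsets $X$ of $V$, and $\gamma_{X,u}$ for $u\notin X$. Put
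$$\psi\langle u,X,v\rangle=\alpha_{uv}+\beta_X+\gamma_{X,u}+\gamma_{X,v}.$$

**Lemma 5.1** *Let $\mathcal H$ be decomposable. If $\psi\langle u_0,S,v_0\rangle$ is a sum of vectors of triples that hold in $\mathcal H$, then $\langle u_0,S,v_0\rangle$ holds in $\mathcal H$.*

**Proof:** The vector $\beta_S$ occurs in one of the summands. Hence $S\in\sigma(\mathcal H)$, and $S$ is complete. Define a linear functional $\phi$ by the following rules, with the value 0 in all other cases:

- $\phi(\alpha_{uv})=1$ if $\langle u,S,v\rangle$ holds in $\mathcal H$;
- $\phi(\beta_X)=1$ if $X=S$;
- $\phi(\gamma_{X,u})=1$ if $\langle u,S,x\rangle$ holds in $\mathcal H$ for some $x\in X\setminus S$.

We claim that $\phi$ vanishes on $\psi\langle u,X,v\rangle$ whenever $\langle u,X,v\rangle$ holds. If $X=S$, the four terms are $1,1,0,0$.

Suppose that $X\ne S$. Being complete, $S$ cannot meet both the component of $u$ and the component of $v$ in $\mathcal H-X$. By symmetry, assume that it misses the component $C$ of $v$. Recall that $C$ has boundary $X$.

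If $X\subset S$, then $C$ is a component of $\mathcal H-S$ whose boundary is not $S$, and all four terms are 0. Otherwise $X\setminus S$ is nonempty, and $C\cup(X\setminus S)$ is connected in $\mathcal H-S$. It follows that $\phi(\gamma_{X,v})=0$ and $\phi(\gamma_{X,u})=\phi(\alpha_{uv})$. This proves the claim.

By linearity, $0=\phi(\psi\langle u_0,S,v_0\rangle)=\phi(\alpha_{u_0v_0})+1$, as required. □

**Lemma 5.2** *One pass over a $k$-admissible sequence, with $O(n^2\log n)$ bits of memory, yields $\mathcal S$ and a list $\mathcal L_0\subseteq\mathcal L$ with the following property. A decomposable graph satisfies (P) if and only if every triple of $\mathcal L_0$ holds in it.*

**Proof:** Record every new connector. Go through the triples of each marginal, and keep a triple when its vector is independent of those already kept. The stated property follows from Lemma 5.1.

Since $|\mathcal S|\le n-1$, all the vectors lie in a space of dimension at most $\binom n2+(n-1)(n+1)$. The collection $\mathcal S$ takes $O(n^2)$ bits. Each kept triple is specified by two nodes and a position in $\mathcal S$, which takes $O(\log n)$ bits. □

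**Theorem 5.1** *Uniformly in $k$, $\mu_2^*(n,k)=O(n^2\log n)$.*

**Proof:** Use the first pass for Lemma 5.2. In the second, maintain the partitions $\pi_X$ for $X\in\mathcal S$, merging blocks as edges of $\Gamma_X$ appear. These take at most $n^2\lceil\log n\rceil$ bits. The last state determines $\mathcal K$, and hence $\mathcal D$ by Theorem 3.1. □

## 6 Combining node-subgraphs in one pass

With one pass, we must be ready to supply $\pi_X$ for every set $X$ of at most $k$ nodes. Storing the partitions separately takes about $\binom nk n\log n$ bits. For fixed $k$, this exceeds the lower bound by a factor of $k+1$. We remove the factor by storing them jointly, using the boundary map of a simplicial complex. The rank bound below is the familiar one for acyclic complexes (see Kalai, 1983).

**Theorem 6.1** *For $1\le k\le n-2$,*
$$\mu_1^*(n,k)\le\sum_{r=2}^{k+2}\binom{n-1}{r-1}\log\frac{en}r+O(n^2\log n).\tag{4}$$
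*For every $k\ge1$,*
$$\mu_1^*(n,k)\le\binom n{\min\{k+2,\lfloor n/2\rfloor\}}\log3+O(n^2\log n).\tag{5}$$

**Proof:** By Lemma 5.2 and Theorem 3.1, it is enough to maintain in addition a record that determines $\pi_X$ for all $|X|\le k$. Let $\mathcal W$ be the family of sets of at most $k+2$ nodes that are complete in some marginal read so far.

For (4), take basis vectors $\mathbf e_Y$, $Y\subseteq V$, over $\mathbb F_2$, and put $\partial W=\sum_{w\in W}\mathbf e_{W\setminus\{w\}}$. For $2\le r\le k+2$, keep an $r$-set of $\mathcal W$ when its boundary is independent of the boundaries of the $r$-sets already kept.

Fix a node $o$. If $o\notin W$, then $\partial W=\sum_{w\in W}\partial\big((W\setminus\{w\})+o\big)$. So the boundaries of the $r$-sets containing $o$ span those of all $r$-sets, and at most $\rho=\binom{n-1}{r-1}$ sets of size $r$ are kept. There are $n\rho/r$ sets of size $r$ in all, so the kept family has at most $(en/r)^\rho$ possible values. This gives the sum in (4).

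To see that the partitions can be recovered, let $uv$ be an edge of $\Gamma_X$. Then $\partial(X+u+v)$ is a sum of boundaries of kept sets of size $|X|+2$. Compare the coefficients of the vectors $\mathbf e_{X+y}$ on the two sides. The summands of the form $X+u'+v'$ give a set of edges $u'v'$ in which exactly $u$ and $v$ have odd degree. These edges therefore join $u$ to $v$. Thus the kept sets define a subgraph of $\Gamma_X$ with the same components.

For (5), store $\mathcal W$ itself. It is closed under taking subsets, and we count such families by the method of Hansel (1966). He partitioned the subsets of $V$ into symmetric chains with the following property: if $A$, $A+x$, $A+x+y$ are consecutive in a chain, then $A+y$ lies in a shorter chain.

The family $\mathcal W$ meets each chain in an initial segment. If two such families have segments on some chain whose lengths differ by 3 or more, then they also differ at a set $A+y$ in a shorter chain. So, given the shorter chains, each chain allows at most three choices. Only $\binom n{\min\{k+2,\lfloor n/2\rfloor\}}$ chains contain a set of size at most $k+2$, and (5) follows. □

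Together with section 4, this settles the one-pass column of Table 1.

**Theorem 6.2** *As $n\to\infty$, each of $\mu_1(n,k)$ and $\mu_1^*(n,k)$ is*

*(i) $(1+o(1))\binom n{k+1}\log(n/k)$ if $2\le k=o(n)$;*

*(ii) $\Theta\big(\binom n{k+1}\log(n/k)\big)$, uniformly for $1\le k\le n/2$;*

*(iii) $\Theta(2^n/\sqrt n)$, uniformly for $k\ge n/2$.*

**Proof:** See the Appendix.

## 7 Two or more passes when the true graph is a tree

The sequences of section 4 become easy with a second pass, because they reveal which connector matters. To show that Theorem 5.1 is optimal, we use marginals which force one of many connectors to matter without revealing which.

Let $q=\lfloor n/5\rfloor\ge3$. Choose distinct nodes $a_j,c_j,h_j$ for $1\le j\le q$, nodes $y_j,z_j$ for $2\le j\le q-1$, and two more nodes $w$ and $g$. Put $A=\{a_1,\dots,a_q\}$, and set $y_1=a_1$, $z_1=c_1$ and $y_q=z_q=w$. The *frame* consists of the three-node paths
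$$[a_1c_i][c_ig]\quad(1\le i\le q),\qquad [y_{j-1}y_j][y_ja_j],\quad[z_{j-1}z_j][z_jc_j]\quad(2\le j\le q),$$
and the two-node marginals $[vg]$ for all $v\in V\setminus\{g\}$.

**Lemma 7.1**

*(i) In every combined structure of the frame, some $c_i$ separates two nodes of $A$.*

*(ii) Let $1\le i\le q$, and let $J$ be a proper subset of $\{1,\dots,q\}$ containing 1. Then the frame has a combined structure that is a tree with the following properties. Every $a_j$ is a leaf, and $c_l$ separates $a_j$ from $a_{j'}$ if and only if $l=i$ and exactly one of $j,j'$ is in $J$.*

**Proof:** See the Appendix.

We combine the lemma with the rank method of Mehlhorn and Schmidt (1982). Its application to joins of partitions is due to Hajnal, Maass and Turán (1988). Let $B_q$ be the number of partitions of a $q$-set, so that $\log B_q\sim q\log q$.

**Theorem 7.1** *Suppose that a deterministic $p$-pass procedure with $s$ bits of memory returns a combined structure whenever its input consists of marginals of a tree on $V$ that cover $V$ and have at most three nodes each. Then*
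$$2ps+2\ge q\log B_q=\left(\tfrac1{25}+o(1)\right)n^2\log n.$$
*Consequently, for fixed $p\ge2$, both $\mu_p(n,k)$ and $\mu_p^*(n,k)$ are $\Theta(n^2\log n)$, uniformly in $k\ge1$.*

**Proof:** One party holds partitions $\lambda_1,\dots,\lambda_q$ of $\{1,\dots,q\}$, and another holds partitions $\nu_1,\dots,\nu_q$. They wish to decide whether every join $\lambda_i\vee\nu_i$ equals the one-block partition $\hat1$. The first party forms the frame and the triangles $[c_ia_ja_{j'}]$ for all distinct $j,j'$ in a common block of $\lambda_i$. The second forms the corresponding triangles for the $\nu_i$.

Suppose that every join is $\hat1$. In any combined structure $\mathcal H$, the triangles would put $A$ in one component of $\mathcal H-c_i$ for every $i$. By Lemma 7.1 (i), there is no combined structure.

Suppose instead that $\lambda_i\vee\nu_i\ne\hat1$, and let $J$ be its block containing 1. The marginal of a tree on three nodes is complete unless one of them separates the other two. Hence the tree of Lemma 7.1 (ii) is a combined structure of the whole sequence, and the procedure must return some combined structure.

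The parties run the procedure by sending its state back and forth $2p$ times, after which both know the output. Each then announces whether the output has the marginals that party formed. This decides their question with $2ps+2$ bits. Such a protocol partitions the matrix of answers into at most $2^{2ps+2}$ constant rectangles, so the real rank of the matrix is at most $2^{2ps+2}$.

The matrix is the $q$th Kronecker power of the matrix $E$ whose entry $E(\lambda,\nu)$ is the indicator of $\lambda\vee\nu=\hat1$. The Möbius function of the partition lattice (Rota, 1964) gives
$$E(\lambda,\nu)=\sum_{\eta\ge\lambda,\ \eta\ge\nu}(-1)^{|\eta|-1}(|\eta|-1)!,$$
where $|\eta|$ is the number of blocks of $\eta$. Thus $E=Z\Delta Z^{\mathsf T}$, where $Z$ is the unitriangular matrix of the refinement order and $\Delta$ is a nonsingular diagonal matrix. The Kronecker power therefore has rank $B_q^q$, which proves the inequality. The last assertion follows with Theorem 5.1. □

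## 8 Further discussion and concluding remarks

Kim's proposal rests on the observation that a decomposable model has few minimal connectors and that these govern its MCSs. Our results show how much this observation saves. If the marginals can be revisited once the connectors are known, a summary of order $n^2\log n$ bits is enough. If each is seen only once, the procedure must prepare for nearly every possible connector. By Lemma 4.1, this is so even when the MCS turns out to be unique and to have a single connector.

Returning a list of candidates helps only when the list is very long. Fix $k$ and $0<\delta<1$. With $t$ as in Corollary 4.1, inequality (2) shows that a deterministic one-pass procedure returning at most $n^{(1-\delta)n}$ graphs still needs $(\delta-o(1))\binom n{k+1}\log n$ bits.

On the other hand, storing $\mathcal S$ takes only $O(kn\log n)$ bits, and it yields a list of at most $(2n)^n$ graphs that includes $\mathcal D$. To see this, order the cliques of a member of $\mathcal D$ as in (F2), with $s_1=\emptyset$, and choose a leader in each set $C_j\setminus s_j$. Label the leader by $s_j$ and the other nodes of that set by the leader. The labels determine the graph, and each node has at most $2n$ possible labels.

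The bounds concern exact marginal graphs and the worst case over sequences of any length. A short sequence can of course be stored in full. We count only the memory carried between steps, and make no claim about the time needed to list $\mathcal D$ from the last state. We have not determined the leading constants outside the range of Theorem 6.2 (i), or whether Theorem 7.1 extends to randomized procedures.

## Appendix: Proofs

**Proof of Theorem 3.1:** By (1), every decomposable combined structure belongs to $\mathcal K$. In particular, $\mathcal G\in\mathcal K$ and $\mathcal D\subseteq\mathcal K$. Let $\mathcal H\in\mathcal K$, and let $\mathcal F\supseteq^e\mathcal H$ be maximal among *all* graphs on $V$ that satisfy (P). We will show that $\mathcal F\in\mathcal D$ and $\sigma(\mathcal F)=\mathcal S$. Since no member of $\mathcal D$ contains another, this proves the theorem. Note that $\mathcal F$ satisfies (N), which is preserved when edges are added.

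Let $a$ and $b$ be nonadjacent in $\mathcal F$. Adding the edge $ab$ destroys some triple $\langle u,X,v\rangle$ of $\mathcal L$. Adding an edge creates no separation, so $X$ must cease to separate $u$ from $v$. Hence $a$ and $b$ lie one in each of the components of $u$ and $v$ in $\mathcal F-X$. We have shown that
$$\text{for all nonadjacent }a,b\text{ there is }X\in\mathcal S\text{ such that }\langle a,X,b\rangle\text{ holds in }\mathcal F.\tag{6}$$

By (P) and (F1), every $X\in\mathcal S$ is complete in $\mathcal H$, and hence in $\mathcal F$. A complete set cannot separate two nonadjacent nodes of a chordless cycle. So (6) implies that $\mathcal F$ is decomposable.

Let $S\in\sigma(\mathcal F)$. By (F2), it separates two nodes that are both adjacent to all of $S$. Then $S$ is their only minimal separator, and (6) gives $S\in\mathcal S$. Together with (P), this gives $\sigma(\mathcal F)=\mathcal S$.

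By (P) and (1), $\mathcal F_{V_i}\subseteq^e\mathcal G_i$. Suppose that the inclusion is proper. Both graphs are decomposable, so (F3) gives an edge $uv$ of $\mathcal G_i$, not in $\mathcal F_{V_i}$, whose deletion leaves a decomposable graph $\mathcal G'$. Let $Q$ be the set of common neighbors of $u$ and $v$ in $\mathcal G_i$.

The set $Q$ is complete, since otherwise $\mathcal G'$ would have a chordless 4-cycle. Also, $Q$ separates $u$ from $v$ in $\mathcal G'$. Otherwise a shortest path between them in $\mathcal G'-Q$ would have length at least 3, and with the edge $uv$ it would form a chordless cycle of $\mathcal G_i$.

Thus $Q$ separates $u$ from $v$ in $\mathcal F_{V_i}$, and hence in $\mathcal F$. Choose a minimal subset $X$ of $Q$ that separates them in $\mathcal F$. Then $X\in\sigma(\mathcal F)=\mathcal S$, and $X+u+v$ is complete in $\mathcal G_i$. This contradicts (N).

So $\mathcal F$ is a combined structure. Every combined structure satisfies (P), so the choice of $\mathcal F$ makes it an MCS. □

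**Proof of Theorem 6.2:** We begin with the upper bounds. Let $k\le n/4$. In the sum in (4), the ratio of a term to the next is at most $\frac32\cdot\frac{k+1}{n-k-1}$, which is $O(k/n)$ and is below $2/3$ for large $n$. The sum is therefore at most
$$(1+O(k/n))\binom n{k+1}\log(en/k).$$
The remainder $O(n^2\log n)$ is of the same order when $k=1$, and of smaller order when $k\ge2$. This gives the upper bound in (i), and in (ii) for $k\le n/4$. For $n/4<k\le n/2$, the right side of (5) is $O\big(\binom n{k+1}\big)$. For every $k$ it is $O(2^n/\sqrt n)$.

The lower bound in (i) is Corollary 4.1 with $\varepsilon=0$ and $L=1$. For (ii), Theorem 4.1 gives $\mu_1(n,k)\ge N(\log t-1/d)$. If $k\le n/16$, take $t=\lfloor n/(8k)\rfloor\ge2$. Then (3) gives $N\ge\frac12\binom n{k+1}$, and $\log t=\Theta(\log(n/k))$. If $n/16<k\le n/2$, take $t=2$. Then $\log(n/k)\le4$ and
$$N=\binom n{k+1}\prod_{j=0}^3\frac{n-k-1-j}{n-j}\ge\left(\tfrac1{16}-o(1)\right)\binom n{k+1}.$$
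In both cases $d\to\infty$, and (ii) follows. Finally, $\mu_1(n,k)$ is nondecreasing in $k$, so (ii) at $k=\lfloor n/2\rfloor$ gives the lower bound in (iii). □

**Proof of Lemma 7.1:** (i) Let $\mathcal H$ be a combined structure of the frame. By (1), $y_j$ separates $y_{j-1}$ from $a_j$. By induction, every connected set containing $A$ contains $y_2,\dots,y_q$, and hence $w$. In the same way, every connected set containing $c_1,\dots,c_q$ contains $w$.

There is a path from $a_1$ to $g$, and it passes through every $c_i$. Let $c$ be the first of these nodes on it. The part of the path from $c$ to $g$ contains every $c_i$, so it contains $w$. Thus $w$ lies in the component of $g$ in $\mathcal H-c$. The component of $a_1$ is a different one. It does not contain $w$, so it cannot contain all of $A$.

(ii) We place the nodes of $V\setminus A$ at distinct points of the real line, join consecutive nodes, and attach each $a_j$ as a leaf to $h_j$. First arrange that
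$$\{h_j:j\in J\}<c_i<w<\{h_j:j\notin J\}<\{c_l:l\ne i\}<g,$$
and put any unnamed nodes to the right of $g$. Since $1\in J$, every $c_l$ separates $a_1$ from $g$. The separations between nodes of $A$ are as stated in the lemma.

It remains to place the $y_j$ and $z_j$. For $j\ge2$, let $I_j$ be the open interval between the least and the greatest of $h_1,\dots,h_j$. We have $y_q=w\in I_q$. Suppose that $j\ge3$ and that $y_j\in I_j$ has been placed. If $h_j<y_j$, then $y_j$ is to the left of the right end of $I_{j-1}$, and we put $y_{j-1}$ at an unused point of $I_{j-1}$ to the right of $y_j$. If $h_j>y_j$, we proceed symmetrically.

Then $y_j$ lies strictly between $y_{j-1}$ and $h_j$ for $j\ge3$, and $y_2$ lies strictly between $h_1$ and $h_2$. So $y_j$ separates $y_{j-1}$ from $a_j$ for all $j\ge2$. Place the $z_j$ in the same way, with $c_j$ in the role of $h_j$. This is possible because $w$ lies between $c_i$ and the other $c_l$.

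The resulting tree has each three-node path of the frame as a marginal. Being connected, it has the two-node marginals as well. □

## References

Blair, J. R. S. and Peyton, B. (1993). An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation* (pp. 1-29). New York: Springer.

Chung, F. R. K., Graham, R. L., Frankl, P. and Shearer, J. B. (1986). Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A*, **43**, 23-37.

Dirac, G. A. (1961). On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, **25**, 71-76.

Fafianie, S. and Kratsch, S. (2014). Streaming kernelization. arXiv:1405.1356.

Hajnal, A., Maass, W. and Turán, G. (1988). On the communication complexity of graph properties. In *Proceedings of the 20th ACM Symposium on Theory of Computing* (pp. 186-191).

Hansel, G. (1966). Sur le nombre des fonctions booléennes monotones de $n$ variables. *Comptes Rendus de l'Académie des Sciences, Paris*, **262**, 1088-1090.

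Jansen, B. M. P. and Pieterse, A. (2019). Optimal sparsification for some binary CSPs using low-degree polynomials. *ACM Transactions on Computation Theory*, **11**, 4.

Kalai, G. (1983). Enumeration of $\mathbb Q$-acyclic simplicial complexes. *Israel Journal of Mathematics*, **45**, 337-351.

Keret, N., Taeb, A. and Shojaie, A. (2026). Integrating multi-source local information for global undirected graph reconstruction via integer programming. arXiv:2610.38729.

Kim, S.-H. (n.d.). Towards a statistical foundation in combining structures of decomposable graphical models. Manuscript, Korea Advanced Institute of Science and Technology.

Kim, S.-H. (2006). Properties of Markovian subgraphs of a decomposable graph. In *MICAI 2006: Advances in Artificial Intelligence*. Berlin: Springer.

Kim, S.-H. and Lee, S. (2008). Markovian combination of decomposable model structures: MCMoSt. Lecture at the LMS Durham Symposium on Mathematical Aspects of Graphical Models.

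Lokshtanov, D., Misra, P., Panolan, F., Ramanujan, M. S., Saurabh, S. and Zehavi, M. (2023). Meta-theorems for parameterized streaming algorithms. arXiv:2308.01598.

Mehlhorn, K. and Schmidt, E. M. (1982). Las Vegas is better than determinism in VLSI and distributed computing. In *Proceedings of the 14th ACM Symposium on Theory of Computing* (pp. 330-337).

Rose, D. J., Tarjan, R. E. and Lueker, G. S. (1976). Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, **5**, 266-283.

Rota, G.-C. (1964). On the foundations of combinatorial theory I. Theory of Möbius functions. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, **2**, 340-368.

Shutters, B., Vakati, S. and Fernández-Baca, D. (2012). Improved lower bounds on the compatibility of multi-state characters. arXiv:1205.5779.
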